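# Bayesian Bellman Operators Converge at the Instance-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fellows, Hartikainen and Whiteson proved that, for each fixed $Q$-function approximator, the posterior of model-free Bayesian reinforcement learning converges to the Kullback–Leibler minimiser, provided that this minimiser is unique. We prove a finite-sample theorem that holds for all approximators at once and needs no uniqueness, curvature or convexity. With $d$ parameters and $N$ transitions, let $\kappa\asymp d\log N/N$. The posterior concentrates on the parameters that are $\kappa$-optimal in some environment within squared Hellinger distance $\kappa$ of the true one. On a single trajectory, $\kappa$ does not depend on the mixing time. For the Gaussian model with noisy targets, the Bayesian Bellman operator consequently matches the two-point lower bound of each individual problem, simultaneously in every seminorm dominated by $L^2$. The match holds up to a parametric additive term and a factor of order $d\log N$ in the sample size, and we show that no estimator can avoid this factor. The results extend to randomised priors and to nonlinear temporal difference fixed points.

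## 1 Introduction

Model-free Bayesian reinforcement learning (RL) performs Bayesian regression on bootstrapped targets. Fellows, Hartikainen and Whiteson [1] observed that the resulting posterior describes the Bellman operator applied to the current approximator, and named its mean the Bayesian Bellman operator (BBO). Their main theorem connects this object to frequentist RL: it converges to the best representation of the true Bellman operator within the model.

That theorem is asymptotic, fixes the approximator in advance, and assumes a unique Kullback–Leibler (KL) minimiser. General results on misspecified posteriors supply rates, but in terms of excess risk, a single metric, or a nonsingular quadratic expansion. In a misspecified nonlinear model the risk can be flat in some directions and curved in others. Different predictions are then learnt at different speeds, and these results do not identify the speeds.

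In this paper we describe the posterior through the environments in which its samples would be correct. We show that a posterior sample is, with high probability, almost optimal in an environment that is statistically close to the true one. Close environments also limit the accuracy of every other method, so the same quantity controls the upper and the lower bound. For the Gaussian model this determines the rate of convergence problem by problem, up to the factor stated above.

The argument covers approximate inference too. It shows that a solution of the Bayesian Bellman equation lies close to an exact temporal difference (TD) fixed point of a nearby environment, where ties in the projection may be averaged.

## 2 Bayesian Reinforcement Learning

### 2.1 Preliminaries

Fix a Markov decision process, a policy and a discount $\gamma\in[0,1)$. State-action pairs $x=(s,a)$ lie in a standard Borel space. A transition is $z=(x,r,x')$, where $(r,x')\sim P(\cdot\mid x)$. We write $\rho$ for the sampling distribution of $x$ and $\mu=\rho\otimes P$. Any law $\nu$ of a transition factorises as $\rho_\nu\otimes P_\nu$. It has an $L^2$ norm $\|\cdot\|_\nu$ and a Bellman operator
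$$\mathcal B_\nu Q(x)=\mathbb E_\nu[r+\gamma Q(x')\mid x].$$

An approximator $\hat Q_\omega$, $\omega\in\Omega$, defines the target $b_\omega(z)=r+\gamma\hat Q_\omega(x')$. The target is modelled by densities $p(b\mid x,\phi)$, $\phi\in\Phi$, with means $\hat B_\phi(x)$ and prior $\Pi$. With the loss $\ell_{\omega,\phi}(z)=-\log p(b_\omega(z)\mid x,\phi)$, the posterior and the Bayesian Bellman operator are
$$\Pi_{\omega,N}(d\phi)\propto\exp\Big(-\sum_{i=1}^N\ell_{\omega,\phi}(z_i)\Big)\Pi(d\phi),\qquad \mathcal B^\star_{\omega,N}=\int\hat B_\phi\,\Pi_{\omega,N}(d\phi).$$
The approximator is trained on $\mathrm{MSBBE}_N(\omega)=\|\hat Q_\omega-\mathcal B^\star_{\omega,N}\|_\mu^2$. The excess risk under a law $\nu$ is
$$\Delta_{\omega,\nu}(\phi)=\max_{u\in\Phi}\mathbb E_\nu[\ell_{\omega,\phi}-\ell_{\omega,u}],$$
and $\Phi^\star_\omega=\{\phi:\Delta_{\omega,\mu}(\phi)=0\}$ is the set of KL minimisers.

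### 2.2 Theoretical Issues with Existing Results

Theorem 1 of [1] states that if $\Phi^\star_\omega=\{\phi^\star_\omega\}$, then for this fixed $\omega$, almost surely,
$$\Pi_{\omega,N}\Longrightarrow\delta_{\phi^\star_\omega},\qquad \mathcal B^\star_{\omega,N}\to\hat B_{\phi^\star_\omega},\qquad \mathrm{MSBBE}_N(\omega)\to\|\hat Q_\omega-\hat B_{\phi^\star_\omega}\|^2_\mu.\tag{1}$$
This leaves four questions.

1. Where is the posterior after $N$ samples, if the minimiser is not unique or the risk is flat?
2. Does the answer remain valid when $\omega$ is chosen from the same data?
3. Can another method estimate the projected Bellman operator more accurately?
4. How accurate are approximate posteriors, and solutions of the Bayesian Bellman equation?

**Contribution:** Theorem 1 answers Questions 1 and 2 for general likelihoods, and Corollary 1.1 strengthens (1) to uniform convergence. Theorem 2 and Proposition 1 answer Question 3 for the Gaussian model. Corollary 2.1 and Theorem 3 address Question 4.

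## 3 Bayesian Bellman Operators in Nearby Environments

*Appendix A contains the proofs and compares our assumptions with those of [1].*

**Assumption 1 (Sampling).** One of the following holds.

- *I.i.d. case:* the $z_i$ are independent with law $\mu$.
- *Trajectory case:* the $z_i$ are generated by $P$ with $x_{i+1}=x_i'$, from an arbitrary initial law. The chain is ergodic (positive Harris recurrent) with stationary law $\rho$.

**Assumption 2 (Regularity of Model).** i) $\Omega$ and $\Phi$ are compact metric spaces and $\Pi$ has full support. ii) The rewards, $\hat Q_\omega$ and $\hat B_\phi$ are bounded in absolute value by $M$, and $\hat Q_\omega,\hat B_\phi$ are continuous in their parameters in the supremum norm. iii) On transitions with $|r|\le M$, the loss is bounded and
$$|\ell_{\omega,\phi}-\ell_{\omega',\phi'}|\le d_\Omega(\omega,\omega')+d_\Phi(\phi,\phi').$$

Other Lipschitz constants can be absorbed into the metrics. We write $\Lambda$ for the diameter of $\Phi$.

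Let $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ be the squared Hellinger distance. We measure the departure of a law $\nu$ from the truth by
$$H(\nu)=h^2(\nu,\nu^\circ),\qquad \nu^\circ=\begin{cases}\mu&\text{in the i.i.d. case,}\\ \rho_\nu\otimes P&\text{in the trajectory case.}\end{cases}$$
In the trajectory case $H(\nu)$ is the average of $h^2(P_\nu(\cdot\mid x),P(\cdot\mid x))$ under $\rho_\nu$, so it compares the one-step dynamics only.

**Definition 1 (Nearby Environments).** An *environment* is a law $\nu$ of a transition with $\rho\ll\rho_\nu$. In the trajectory case we also require $P_\nu$ to be ergodic with stationary law $\rho_\nu$. The set $\mathcal E_R(\kappa)$ consists of the environments with $|r|\le R$ and $H(\nu)\le\kappa$. The *plausible parameters* are
$$\Phi_\omega(\kappa)=\{\phi:\ \Delta_{\omega,\nu}(\phi)\le\kappa\text{ for some }\nu\in\mathcal E_M(\kappa)\}.$$

### 3.1 Contraction of the Posterior

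Let $m_N>0$ be the infimum of the prior masses of open balls of radius $1/N$ in $\Phi$. Let $n_N$ be the size of a smallest $1/N$-net of $\Omega$. For $\delta\in(0,1)$ set
$$\kappa_N=\frac{\log(n_N/m_N)+\log(N/\delta)+3\Lambda+9}{N}.\tag{2}$$
If $\Omega$ and $\Phi$ are convex bodies of total dimension $d$ and the prior density is bounded below, then $\log(n_N/m_N)\le d\log N+O(1)$.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following hold for all $\omega\in\Omega$.*

*i) $\Pi_{\omega,N}$ gives mass at least $1-1/N$ to a closed subset of $\Phi_\omega(\kappa_N)$.*

*ii) There is $f_\omega$ in the closed convex hull of $\{\hat B_\phi:\phi\in\Phi_\omega(\kappa_N)\}$ with $\|\mathcal B^\star_{\omega,N}-f_\omega\|_\infty\le2M/N$.*

*iii) $\big|\mathrm{MSBBE}_N(\omega)^{1/2}-\|\hat Q_\omega-f_\omega\|_\mu\big|\le2M/N$.*

The radius $\kappa_N$ does not depend on the mixing time, the initial law, the number of states or the degree of misspecification.

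The posterior favours near-minimisers for the empirical distribution. That distribution cannot serve as the nearby environment, because on a continuous state space it is singular with respect to the truth. We instead average it over all datasets on which a given $\phi$ is nearly optimal. Near-optimality is a family of linear inequalities, so it survives the averaging. If these datasets have probability $e^{-K}$, an entropy argument shows that the average has $H\le K/N$.

**Corollary 1.1.** *Under Assumptions 1 and 2, almost surely, $\Pi_{\omega_N,N}(U)\to1$ whenever $\omega_N\to\omega$ and $U\supset\Phi^\star_\omega$ is open. If every $\Phi^\star_\omega$ is a singleton, the limits in (1) hold uniformly in $\omega$. Every limit point of MSBBE minimisers then minimises the limiting objective.*

Plausible parameters cannot be reliably excluded by any method. If $\phi\in\Phi_\omega(1/(117N))$, then $\phi$ has excess risk below $1/N$ in an environment $\nu$ whose data law is within total variation $1/3$ of the true one (Lemma 1). Here, and in all our lower bounds for trajectories, both chains start from $\rho_\nu$.

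To recover familiar rates, let $\tau=1$ in the i.i.d. case. In the trajectory case let $\tau\le\infty$ be the least $n$ such that the $n$-step laws from any two starting points are within total variation $1/4$. Every $\phi\in\Phi_\omega(\kappa)$ satisfies
$$\Delta_{\omega,\mu}(\phi)\le\kappa+18\sqrt{\tau\kappa}\;d_\Phi(\phi,\Phi^\star_\omega)\tag{3}$$
when $\tau<\infty$. Quadratic growth of the risk therefore gives contraction at rate $\sqrt{\tau\kappa_N}$. Section 6 shows that Theorem 1 can be polynomially sharper than (3).

### 3.2 Gaussian BBO

Now let $p(\cdot\mid x,\phi)=\mathcal N(\hat B_\phi(x),\sigma^2)$ and $\mathcal F=\{\hat B_\phi:\phi\in\Phi\}$. Write $\mathcal P_\nu(y)$ for the set of points of $\mathcal F$ nearest to $y$ in $\|\cdot\|_\nu$, and $\overline{\mathcal P}_\nu(y)$ for its closed convex hull. The object to be estimated is
$$T_\omega(\nu)=\overline{\mathcal P}_\nu(\mathcal B_\nu\hat Q_\omega).$$
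When the projection is unique, this is the projected Bellman operator. Otherwise a set is needed, since a posterior can oscillate between minimisers forever [2].

Let $|\cdot|_*$ be any seminorm with $|\cdot|_*\le\|\cdot\|_\mu$, and $\mathrm{dist}_*$ the associated distance to a set. Examples are $\|\cdot\|_\mu$ itself and the absolute value of a normalised weighted average over states. Define the modulus
$$\mathfrak m_\omega(\kappa)=\sup\big\{\mathrm{dist}_*(u,T_\omega(\mu)):\ u\in\mathcal P_\nu(\mathcal B_\nu\hat Q_\omega),\ \nu\in\mathcal E_{5M}(\kappa)\big\}.$$
It measures how far the exact projection moves under a small change of environment, and does not involve the prior or $\sigma$.

**Assumption 3 (Noisy Targets).** Let $w=x$ in the i.i.d. case and $w=(x,x')$ in the trajectory case. There is $v>0$ such that the true conditional variance of $b_\omega$ given $w$ is at least $v$, for all $w$ and $\omega$.

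Put $C=(1+12M(4M+\sigma)/v)^2$.

**Theorem 2.** *Consider the Gaussian model under Assumptions 1–3.*

*i) With probability at least $1-\delta$, for all $\omega$ and all seminorms $|\cdot|_*\le\|\cdot\|_\mu$,*
$$\mathrm{dist}_*\big(\mathcal B^\star_{\omega,N},T_\omega(\mu)\big)\le\mathfrak m_\omega(C\kappa_N)+(\sigma+16M\sqrt\tau)\sqrt{\kappa_N}.\tag{4}$$
*The same bound holds for $\hat B_\phi$ on a set of posterior mass at least $1-1/N$.*

*ii) Fix $\omega$, a seminorm and $t<\mathfrak m_\omega(1/(120N))$. There is an environment $\nu$ with $|r|\le5M$ such that every estimator $\hat T$ based on $N$ transitions satisfies*
$$\max_{\lambda\in\{\mu,\nu\}}\mathbb P_\lambda\big(\mathrm{dist}_*(\hat T,T_\omega(\lambda))\ge t/2\big)\ge\tfrac13.$$

Part ii) applies even to an estimator that knows the truth is one of two given environments. Up to a factor of two and the last term of (4), the Bayesian Bellman operator is as accurate as such an estimator can be with $\lfloor 1/(120C\kappa_N)\rfloor\asymp N/(d\log N)$ samples. The factor $d\log N$ is unavoidable.

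**Proposition 1.** *For every $d$ and all sufficiently large $N$, there is a Gaussian model with $\Phi=[0,1]^d$, uniform prior, a single approximator, $M=\sigma=1$ and $\log(n_N/m_N)\le d\log(2N)$, together with a finite family of i.i.d. problems with $v=3/4$, such that for the $L^2$ norm:*

- *each problem has $\mathfrak m_\omega(\kappa)\le42\sqrt\kappa$ for all $\kappa$;*
- *every estimator has error at least $\sqrt{d\log N/(40N)}$ with probability at least $1/2$ in one of them.*

So no estimator satisfies (4) for all problems, at a fixed $\delta<1/2$, with $\kappa_N$ replaced by $o(d\log N/N)$.

## 4 Approximate BBO

### 4.1 Approximate Inference

Randomised priors (RP) [3] replace a posterior sample by a minimiser of
$$\phi\mapsto R(\phi-\epsilon)+\sum_{i=1}^N\ell_{\omega,\phi}(z_i),$$
where $\epsilon$ is random. As in [1], the regulariser $R$ is bounded, and we put $R_0=\sup R-\inf R$. We call any such minimiser, for any $\epsilon$, an *RP sample for $\omega$*.

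**Corollary 2.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every RP sample for every $\omega$ lies in $\Phi_\omega(\kappa_N+R_0/N)$. In the setting of Theorem 2, the mean of an RP ensemble of any size for $\omega$ satisfies (4) with $\kappa_N+R_0/N$ in place of $\kappa_N$.*

### 4.2 Solutions of the Bayesian Bellman Equation

Fix a tolerance $\varepsilon\ge0$. Call $\omega$ a *solution* if $\hat Q_\omega=\hat B_\phi$ for some $\phi$, and either $\phi$ is an RP sample for $\omega$ or $\|\hat Q_\omega-\mathcal B^\star_{\omega,N}\|_\infty\le\varepsilon$.

Call $Q$ a *relaxed TD fixed point* of $\nu$ if $Q\in\overline{\mathcal P}_\nu(\mathcal B_\nu Q)$. It is an ordinary TD fixed point whenever this projection is unique. For convex $\mathcal F$ in the trajectory case there is exactly one, by the contraction argument of [4].

**Theorem 3.** *Consider the Gaussian model in the trajectory case under Assumptions 1–3, and let $\kappa=\kappa_N+(\Lambda+R_0)/N+3M\varepsilon/\sigma^2$.*

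*i) With probability at least $1-\delta$, for every solution $\omega$ there are an environment $\nu\in\mathcal E_{5M}(C\kappa)$ and a relaxed TD fixed point $Q$ of $\nu$ with $\|\hat Q_\omega-Q\|_\nu\le\sigma\sqrt\kappa$.*

*ii) Suppose that $\mu$ has a unique relaxed TD fixed point $Q^\star$. Let $\mathfrak t(\eta)$ be the supremum of $|Q-Q^\star|_*$ over relaxed TD fixed points $Q$ of environments in $\mathcal E_{5M}(\eta)$. On the same event, every solution satisfies*
$$|\hat Q_\omega-Q^\star|_*\le\mathfrak t(C\kappa)+(\sigma+15M\sqrt\tau)\sqrt\kappa.$$
*For each $t<\mathfrak t(1/(117N))$, there is an environment $\nu$ such that no estimator is within $t/2$ of all relaxed TD fixed points with probability above $2/3$ under both $\mu$ and $\nu$.*

Part i) needs no stability of the fixed point and contains no mixing time.

## 5 Related Work

Berk [2] proved that a misspecified posterior concentrates on the set of KL minimisers, so qualitative consistency without uniqueness is classical. Kleijn and van der Vaart obtained contraction rates [5] and, in regular models, a Bernstein–von Mises theorem [6]. Rates for generalised posteriors are given in [7, 8]. Mildner [9] proves almost sure contraction to sublevel sets of the excess risk for dependent data. Høgsgaard, Rebeschini and Wegel [10] obtain the optimal expected excess risk for exponential weights. Zekhnini, Escande and Iutzeler [11] localise nonconvex empirical minimisers under quadratic growth. These works do not give a lower bound at each instance that is matched in all seminorms.

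Closest to Theorem 1 is the work of Fudenberg, Lanzani and Strack [12], who show that posteriors concentrate on approximate KL minimisers for the empirical distribution. Our Lemma 2 is a bound of this kind. We add the passage from the empirical distribution to an ergodic environment whose distance from the truth depends only on the complexity of the model.

Moduli of continuity as benchmarks are due to Donoho and Liu [13], with local versions in [14, 15]. Juditsky and Nemirovski [16] use convexity and pairwise tests to construct nearly optimal estimators. Two-point rates are not attainable in general, even for location estimation [17]. Radchenko [18] derives the mixed asymptotic rates of M-estimators from local expansions of the risk. In RL, instance-dependent bounds are known for linear and kernel projected fixed points [19, 20]. In those settings, and in the regular models of [6], the specialised results have sharper constants and logarithmic factors than ours. To our knowledge, instance optimality of an unmodified misspecified posterior over an arbitrary compact nonconvex class is new.

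Three tools are borrowed. The entropy step of Lemma 3 is Csiszár's argument for Sanov's bound on convex sets [21]; see [22] for conditioning on Markov statistics. Lemma 1 is a version of the subadditivity of the Hellinger distance [23]. Lemma 5 is a Brøndsted–Rockafellar argument [24] using Minty's parametrisation [25]. We prove the forms that we need.

## 6 A Worked Example

Take three states. The chain stays where it is with probability $1-1/T$ and otherwise redraws its state uniformly, so $\tau\asymp T$. Rewards are $\pm1$, independent of the next state, with means $(0,0,\tfrac12)$. Let $\hat Q=0$, $\sigma=1$ and $\hat B_\phi=(\phi_1,\phi_2,\phi_2^2)$, with a uniform prior on $[-1,1]^2$. The excess risk is $(\phi_1^2+\phi_2^4)/6$. The minimiser is unique, so (1) applies, but the Hessian is singular.

Let $T\kappa$ be small. An environment in $\mathcal E_5(\kappa)$ has state weights $w_k=\frac13+O(\sqrt{T\kappa})$ by Lemma 1, and its mean rewards $y_k$ are within $O(\sqrt\kappa)$ of the true ones. A plausible parameter satisfies
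$$w_1(\phi_1-y_1)^2\le2\kappa,\qquad w_3\phi_2^4+(w_2-2w_3y_3)\phi_2^2-2w_2y_2\phi_2\le2\kappa.$$
Hence $|\phi_1|=O(\kappa^{1/2})$ and $|\phi_2|=O(\kappa^{1/6}+(T\kappa)^{1/4})$.

Each term is attained by an exact projection. Moving $y_1$ by $s$ costs $H=O(s^2)$ and gives $\phi_1=s$. Moving $y_2$ by $s$ has the same cost and gives $\phi_2=(s/2)^{1/3}$. Redrawing states from $(\frac13,\frac13-s,\frac13+s)$ costs $O(s^2/T)$ and gives $\phi_2^2=s/w_3$.

By Theorems 1 and 2 ii), for $N\gg T\log N$ the optimal errors at states 1 and 2 are therefore
$$N^{-1/2}\qquad\text{and}\qquad N^{-1/6}+(T/N)^{1/4},$$
and the Bayesian Bellman operator attains both up to logarithmic factors. In contrast, a sublevel set of the excess risk that reaches $|\phi_2|\asymp N^{-1/6}$ also reaches $|\phi_1|\asymp N^{-1/3}$. Inequality (3), which in effect replaces $N$ by $N/T$, gives only $(T/N)^{1/6}$ at state 2.

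## 7 Conclusion

The BBO posterior concentrates, uniformly over approximators, on parameters that are nearly optimal in nearby environments. For the Gaussian model this yields the instance-optimal rate, up to a parametric term and a necessary factor $d\log N$ in the sample size. We have not proved the matching estimation bound for general likelihoods or for noiseless targets, and Theorem 3 covers only approximators that lie in the model class.

## A Proofs

### A.1 Assumptions and Preliminaries

In [1], boundedness and Lipschitz continuity are assumed for the density, but the proofs use them for its logarithm. Assumption 2 states the latter form. Regularity in $\omega$ is needed only for uniformity, and is vacuous when $\Omega$ is a point.

The proof of Theorem 1 treats $r$ only as a mark attached to the transition. An action drawn from a separate evaluation policy can be added to the mark, which covers off-policy trajectories. An environment perturbs the whole kernel on state-action pairs, including the sampling of actions. Our lower bounds therefore concern estimators that, like the BBO posterior, learn this kernel from the data.

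We use the following standard facts. The distance $h$ is a metric and does not increase under Markov kernels. Its square is jointly convex and is at most $\min\{2,\mathrm{KL},\chi^2\}$, and $\mathrm{TV}\le h$. Since $\nu\mapsto\nu^\circ$ is affine, $H$ is convex on all laws of a transition. The triangle inequality in $L^2$ gives, for a bounded function $g$ of $x$,
$$\|g\|_\mu\le\|g\|_\nu+\|g\|_\infty\,h(\rho,\rho_\nu).\tag{5}$$
Finally, if any two rows of a Markov kernel $W$ are within total variation $\theta$, then $W$ contracts every $f$-divergence by the factor $\theta$ [26]. In particular,
$$h^2(\alpha W,\beta W)\le\theta\,h^2(\alpha,\beta).\tag{6}$$

**Lemma 1 (Indistinguishability).** *Let $\nu$ be an environment. Let $\mathbb P_\nu$ and $\mathbb P_\mu$ be the laws of $n$ transitions, both started from $\rho_\nu$ in the trajectory case. Then $h^2(\mathbb P_\nu,\mathbb P_\mu)\le13nH(\nu)$. If $\tau<\infty$, then also $h(\rho,\rho_\nu)\le2\sqrt{13\tau H(\nu)}$.*

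*Proof.* Write $H=H(\nu)$. Let $L$ be the density with respect to $\nu$ of the absolutely continuous part of $\nu^\circ$, and let $Y_i=\sqrt{L(z_i)}-1$. In the trajectory case $\nu$ and $\nu^\circ$ have the same $x$-marginal, so $L$ is the corresponding density for the kernels. In both cases $\mathbb P_\mu\ge\prod_iL(z_i)\cdot\mathbb P_\nu$, so
$$h^2(\mathbb P_\nu,\mathbb P_\mu)\le2-2\,\mathbb E\prod_i(1+Y_i),$$
with expectations taken under $\mathbb P_\nu$.

Each $z_i$ has law $\nu$, so $\mathbb EY_i=-H/2$ and $\mathbb EY_i^2\le H$. The conditional mean of $Y_i$ given the past is nonpositive. Let $S=\sum Y_i$ and $V=\sum Y_i^2$, and let $W$ be the martingale part of $S$. Then $S\le W$ and $\mathbb EW^2\le\mathbb EV\le nH$. We claim that
$$\prod_i(1+Y_i)\ge1+S-4V-2|W|\sqrt V.$$
If $V\le1/4$, then every $Y_i\ge-1/2$, so $\log(1+Y_i)\ge Y_i-Y_i^2$ and the product is at least $1+S-V$. If $V>1/4$, the right side is negative. Taking expectations and using the Cauchy–Schwarz inequality, the expected product is at least $1-\frac{13}2nH$. This proves the first bound.

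The second bound is immediate in the i.i.d. case. In the trajectory case let $P^\tau$ be the $\tau$-step kernel. Apply the first bound to the state after $\tau$ steps, and then (6):
$$h(\rho_\nu,\rho)\le h(\rho_\nu,\rho_\nu P^\tau)+h(\rho_\nu P^\tau,\rho P^\tau)\le\sqrt{13\tau H}+\tfrac12h(\rho_\nu,\rho).\qquad\square$$

### A.2 Proof of Theorem 1

Let $\hat\mu=N^{-1}\sum_i\delta_{z_i}$ and $t_N=(1+\log(N/m_N))/N$.

**Lemma 2 (Pathwise Concentration).** *For every dataset and every $\omega$, we have $\Pi_{\omega,N}(\Delta_{\omega,\hat\mu}>t_N)\le1/N$.*

*Proof.* The posterior density with respect to $\Pi$ is proportional to $\exp(-N\Delta_{\omega,\hat\mu})$. This function is at least $e^{-1}$ on a ball of radius $1/N$ around an empirical minimiser. The mass in question is therefore at most $e^{1-Nt_N}/m_N=1/N$. $\square$

**Lemma 3 (From an Event to an Environment).** *Let $A$ be an event determined by the data, with $\mathbb P(A)\ge e^{-K}$, and let $\bar\nu=\mathbb E[\hat\mu\mid A]$. There is a probability measure $\xi$ on transitions with $|r|\le M$ such that*
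$$\nu=\frac{N\bar\nu+3\xi}{N+3}\in\mathcal E_M\Big(\frac{K+6}N\Big).$$

*Proof.* Let $\mathbb P'=\mathbb P(\cdot\mid A)$, so that $\mathrm{KL}(\mathbb P'\|\mathbb P)\le K$. Let $\mathcal G_i$ be generated by $z_1,\dots,z_{i-1}$, together with $x_i$ in the trajectory case. Let $\nu_i$ be the conditional law of $z_i$ given $\mathcal G_i$ under $\mathbb P'$.

The corresponding conditional law under $\mathbb P$ is $\mu$ in the i.i.d. case and $\delta_{x_i}\otimes P$ in the trajectory case. In both cases it equals $\nu_i^\circ$. Also $\bar\nu=N^{-1}\sum_i\mathbb E'\nu_i$. The chain rule and the convexity of $H$ give
$$K\ge\sum_{i=1}^N\mathbb E'\,\mathrm{KL}(\nu_i\|\nu_i^\circ)\ge\sum_{i=1}^N\mathbb E'H(\nu_i)\ge NH(\bar\nu).$$
Since $H(\xi)\le2$, convexity gives $H(\nu)\le(K+6)/N$ for any $\xi$. It remains to choose $\xi$ so that $\nu$ is an environment.

In the i.i.d. case take $\xi=\mu$. In the trajectory case let $\alpha_i$ be the law of $x_i$ under $\mathbb P'$, and put
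$$\beta=\frac{\rho+\alpha_1+\dots+\alpha_{N+1}}{N+2},\qquad 3\xi=\alpha_{N+1}\otimes\delta_0\otimes\alpha_1+\mu+\beta\otimes\delta_0\otimes\beta.$$
The $x$-marginal of $N\bar\nu$ is $\sum_{i=1}^N\alpha_i$ and its $x'$-marginal is $\sum_{i=2}^{N+1}\alpha_i$. Both marginals of $\mu$ are $\rho$. Hence both marginals of $\nu$ equal $\beta$. So $\beta$ is stationary for $P_\nu$, and $\rho\ll\beta$. The last term of $3\xi$ provides a version of $P_\nu$ that dominates $(N+3)^{-1}\delta_0\otimes\beta$ at every $x$. This is Doeblin's condition, so $P_\nu$ is ergodic. $\square$

**Lemma 4 (Empirical Near-Minimisers Are Plausible).** *Fix $s\ge0$. With probability at least $1-\delta$, every pair $(\omega,\phi)$ with $\Delta_{\omega,\hat\mu}(\phi)\le t_N+s$ has $\phi\in\Phi_\omega(\kappa_N+s)$.*

*Proof.* A maximal $2/N$-separated subset of $\Phi$ is a $2/N$-net. It has at most $1/m_N$ points, because the open balls of radius $1/N$ around them are disjoint. Its product with a $1/N$-net of $\Omega$ gives at most $n_N/m_N$ pairs $(\omega_j,\phi_j)$. For each $(\omega,\phi)$ there is $j$ such that, for every law $\lambda$ with $|r|\le M$,
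$$|\Delta_{\omega,\lambda}(\phi)-\Delta_{\omega_j,\lambda}(\phi_j)|\le d_\Phi(\phi,\phi_j)+2d_\Omega(\omega,\omega_j)\le4/N.\tag{7}$$

Put $t=t_N+s$, $K=\log(n_N/(m_N\delta))$ and $A_j=\{\Delta_{\omega_j,\hat\mu}(\phi_j)\le t+4/N\}$. By a union bound, with probability at least $1-\delta$, none of the events $A_j$ with $\mathbb P(A_j)<e^{-K}$ occurs. We work on this event.

Suppose that $\Delta_{\omega,\hat\mu}(\phi)\le t$, and choose $j$ as in (7). Then $A_j$ occurs, so $\mathbb P(A_j)\ge e^{-K}$. Let $\bar\nu$ and $\nu$ be given by Lemma 3 for $A_j$. For each $u\in\Phi$, the inequality
$$\mathbb E_{\hat\mu}[\ell_{\omega_j,\phi_j}-\ell_{\omega_j,u}]\le t+4/N$$
holds throughout $A_j$ and is linear in $\hat\mu$. It therefore holds for $\bar\nu$. Maximising over $u$ and using (7) gives $\Delta_{\omega,\bar\nu}(\phi)\le t+8/N$.

The excess risk is convex in the law and at most $\Lambda$, so
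$$\Delta_{\omega,\nu}(\phi)\le t+(8+3\Lambda)/N\le\kappa_N+s.$$
Finally, $H(\nu)\le(K+6)/N\le\kappa_N$. $\square$

**Proof of Theorem 1.** Claim i) follows from Lemmas 2 and 4 with $s=0$, using the closed set $\{\Delta_{\omega,\hat\mu}\le t_N\}$. For claim ii), let $f_\omega$ be the posterior mean of $\hat B_\phi$ conditional on this set. The complement has mass at most $1/N$, and $|\hat B_\phi-f_\omega|\le2M$. Claim iii) follows by the triangle inequality. $\square$

**Proof of Corollary 1.1.** The strong law holds for each bounded function $g(z_i)$. In the trajectory case, write it as $\mathbb E[g(z_i)\mid x_i]$ plus a bounded martingale difference and apply the ergodic theorem. Apply this to the losses at a countable dense set of parameters. Compactness and the Lipschitz condition then give, almost surely,
$$e_N=\sup_{\omega,\phi}|\mathbb E_{\hat\mu}\ell_{\omega,\phi}-\mathbb E_\mu\ell_{\omega,\phi}|\to0.$$
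By Lemma 2, $\Pi_{\omega_N,N}$ gives mass at least $1-1/N$ to
$$\{\phi:\Delta_{\omega,\mu}(\phi)\le t_N+2e_N+2d_\Omega(\omega_N,\omega)\}.$$
On a general compact space $t_N$ need not vanish. However, the proof of Lemma 2 with a ball of fixed radius $\eta$ shows that the posterior mass of $\{\Delta_{\omega_N,\hat\mu}>2\eta\}$ is at most $e^{-N\eta}/\inf_\phi\Pi(\mathrm{ball}(\phi,\eta))$, which tends to zero. We may therefore replace $t_N$ by $2\eta$, for any $\eta>0$, and retain mass tending to one. Since $\Delta_{\omega,\mu}$ has a positive minimum on the compact set $\Phi\setminus U$, the first claim follows.

If the minimisers are unique, $\omega\mapsto\phi^\star_\omega$ has a closed graph and is continuous. Then $\sup_\omega\int d_\Phi(\phi,\phi^\star_\omega)\,d\Pi_{\omega,N}\to0$, since otherwise a convergent subsequence $\omega_N$ would contradict the first claim. Uniform continuity of $\phi\mapsto\hat B_\phi$ gives the other two uniform limits. The limiting objective is continuous, which gives the statement about its minimisers. $\square$

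**Proof of (3).** Let $\nu$ witness $\phi\in\Phi_\omega(\kappa)$, and let $u\in\Phi^\star_\omega$ be nearest to $\phi$. By Lemma 1,
$$\mathrm{TV}(\mu,\nu)\le h(\nu,\nu^\circ)+h(\nu^\circ,\mu)\le9\sqrt{\tau\kappa}.$$
Combine this with $\mathbb E_\nu[\ell_{\omega,\phi}-\ell_{\omega,u}]\le\kappa$ and $|\ell_{\omega,\phi}-\ell_{\omega,u}|\le d_\Phi(\phi,u)$. $\square$

### A.3 Proof of Theorem 2

For the Gaussian model, with $y=\mathcal B_\nu\hat Q_\omega$,
$$2\sigma^2\Delta_{\omega,\nu}(\phi)=\|\hat B_\phi-y\|_\nu^2-\min_{u\in\mathcal F}\|u-y\|_\nu^2.\tag{8}$$
We first turn an approximate projection into an average of exact projections by moving the target. We then realise the moved target in a nearby environment.

**Lemma 5 (Exact Projections).** *Let $f\in\mathcal F$ satisfy $\|f-y\|_\nu^2\le\min_{u\in\mathcal F}\|u-y\|_\nu^2+2\eta^2$. There is a function $g$ with $\|g\|_\infty\le2M$, $\|g\|_\nu\le\eta$ and $f-g\in\overline{\mathcal P}_\nu(y+g)$.*

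*Proof.* The set $\mathcal F$ is compact in the supremum norm. Let $c(u)=\frac12\|u-y\|_\nu^2$. By weak compactness, some probability measure $q$ on $\mathcal F$ minimises
$$\int c\,dq+\frac12\Big\|f-\int u\,q(du)\Big\|_\nu^2.$$
Let $g=f-\int u\,q(du)$ and $\psi(u)=c(u)-\langle g,u\rangle_\nu$. Differentiating along $(1-s)q+s\delta_u$ at $s=0$ gives $\psi(u)\ge\int\psi\,dq$ for every $u\in\mathcal F$. So $q$ is supported on the minimisers of $\psi$, which form $\mathcal P_\nu(y+g)$. Taking $u=f$ gives
$$\|g\|_\nu^2\le c(f)-\int c\,dq\le\eta^2.\qquad\square$$

**Lemma 6 (Moving the Target).** *Let Assumption 3 hold. Fix $\omega$, an environment $\nu\in\mathcal E_M(\kappa)$, and a function $G(w)$ with $|G|\le4M$ and $\|G\|_\nu\le2\sigma\sqrt\kappa$. There is $\nu'\in\mathcal E_{5M}(C\kappa)$, with the same law of $w$ as $\nu$, such that*
$$\mathbb E_{\nu'}[b_\omega\mid w]=\mathbb E_\nu[b_\omega\mid w]+G(w).$$

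*Proof.* Let $D_w$ be the true conditional law of $z$ given $w$. Under $D_w$, let $b_\omega$ have mean $\bar b(w)$ and variance $v(w)\ge v$. Write $\nu=e\otimes D^\nu$ and $\nu^\circ=e^\circ\otimes D$, where $e$ and $e^\circ$ are laws of $w$. Then
$$h(e\otimes D,\nu^\circ)=h(e,e^\circ)\le\sqrt\kappa,\qquad\text{and so}\qquad h(\nu,e\otimes D)\le2\sqrt\kappa.$$
Put $s(w)=\mathbb E_\nu[b_\omega\mid w]-\bar b(w)+G(w)$. As $|b_\omega|\le2M$, the two conditional means differ by at most $4Mh(D_w^\nu,D_w)$. Hence
$$\|s\|_\nu\le(8M+2\sigma)\sqrt\kappa.$$

Define $D'_w$ in two cases.

- If $|s(w)|\le v/(4M)$, give $D'_w$ the density $1+s(w)(b_\omega-\bar b(w))/v(w)$ with respect to $D_w$. This density is nonnegative, and $h^2(D'_w,D_w)\le s(w)^2/v$ by the $\chi^2$ bound.
- Otherwise let $D'_w$ be $D_w^\nu$ with the reward increased by $G(w)$. Then $h(D'_w,D_w)\le\sqrt2\le4\sqrt2M|s(w)|/v$.

In both cases $b_\omega$ has mean $\bar b(w)+s(w)$ under $D'_w$, and $|r|\le5M$. Since $v\le4M^2$, in both cases $h(D'_w,D_w)\le6M|s(w)|/v$.

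Let $\nu'=e\otimes D'$. The law of $w$ is unchanged, so $\nu'$ is an environment and $(\nu')^\circ=\nu^\circ$. Finally,
$$\sqrt{H(\nu')}\le h(\nu',e\otimes D)+\sqrt\kappa\le\frac{6M}v\|s\|_\nu+\sqrt\kappa\le\sqrt{C\kappa}.\qquad\square$$

**Proof of Theorem 2.**

*Claim i).* We may assume $\tau<\infty$. Let $\nu$ witness $\phi\in\Phi_\omega(\kappa)$. By (8), Lemma 5 applies with $f=\hat B_\phi$, $y=\mathcal B_\nu\hat Q_\omega$ and $\eta=\sigma\sqrt\kappa$. Apply Lemma 6 with $G=g(x)$. The resulting $\nu'\in\mathcal E_{5M}(C\kappa)$ has $\rho_{\nu'}=\rho_\nu$ and $\mathcal B_{\nu'}\hat Q_\omega=y+g$. Thus $f-g\in T_\omega(\nu')$.

Distance to a convex set is convex and continuous, so $\mathrm{dist}_*(f-g,T_\omega(\mu))\le\mathfrak m_\omega(C\kappa)$. By (5) and Lemma 1,
$$|g|_*\le\|g\|_\mu\le\sigma\sqrt\kappa+4M\sqrt{13\tau\kappa}\le(\sigma+15M\sqrt\tau)\sqrt\kappa.\tag{9}$$
We obtain the deterministic bound
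$$\mathrm{dist}_*(\hat B_\phi,T_\omega(\mu))\le\mathfrak m_\omega(C\kappa)+(\sigma+15M\sqrt\tau)\sqrt\kappa\qquad\text{for all }\phi\in\Phi_\omega(\kappa).\tag{10}$$
By convexity, it extends to the closed convex hull of these functions. Theorem 1 and the inequality $2M/N\le M\sqrt{\kappa_N}$ now give (4). The event in Theorem 1 does not depend on $\omega$ or on the seminorm.

*Claim ii).* Choose $\nu_0\in\mathcal E_{5M}(1/(120N))$ and $u\in\mathcal P_{\nu_0}(y)$, where $y=\mathcal B_{\nu_0}\hat Q_\omega$, with $\mathrm{dist}_*(u,T_\omega(\mu))>t$. We first make $u$ the only projection.

Let $\nu_1$ have the same law of $(x,x')$ as $\nu_0$, with reward $u(x)-\gamma\hat Q_\omega(x')$. Put $\nu=(1-\theta)\nu_0+\theta\nu_1$. This is an environment, and convexity gives $H(\nu)\le1/(117N)$ for small $\theta>0$. Up to a constant independent of $f$,
$$\|f-\mathcal B_\nu\hat Q_\omega\|_\nu^2=(1-\theta)\|f-y\|_\nu^2+\theta\|f-u\|_\nu^2.$$
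So every element of $T_\omega(\nu)$ equals $u$ almost everywhere for $\rho_\nu$, and hence for $\rho$.

The two events $\{\mathrm{dist}_*(\hat T,T_\omega(\lambda))<t/2\}$, for $\lambda\in\{\mu,\nu\}$, are therefore disjoint. By Lemma 1, $\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le\sqrt{13/117}=1/3$. Their probabilities under the respective laws sum to at most $4/3$, so one is at most $2/3$. $\square$

### A.4 Proof of Proposition 1

Let $k=\lfloor N^{1/4}\rfloor$ and $J=k^d$. Divide $[0,1]^d$ into cubes $C_1,\dots,C_J$ of side $1/k$. Let $x$ and $x'$ be independent and uniform on $\{\pm1\}^J$, and let $\hat Q=0$. For $\phi\in C_j$ set
$$\hat B_\phi(x)=\mathrm{dist}_\infty(\phi,\partial C_j)\,x_j.$$
This is 1-Lipschitz in $\|\phi\|_\infty$. Assumption 2 therefore holds with $d_\Phi=2\|\cdot\|_\infty$, and $m_N\ge(2N)^{-d}$.

Put $a^2=\log J/(4N)$. For large $N$ we have $a\le1/(2k)$, $J\ge16$ and $\log J\ge(d/5)\log N$. In problem $j$ the reward is $\pm1$ with mean $y_j(x)=ax_j$. Its variance is at least $3/4$. Since $y_j\in\mathcal F$, the projection is $y_j$ itself.

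Consider problem $j$, and let $\nu\in\mathcal E_5(\kappa)$ have mean reward $y$. Then $h(\nu,\rho_\nu\otimes P)\le2\sqrt\kappa$. Rewards lie in an interval of length 10, so $\|y-y_j\|_\nu\le20\sqrt\kappa$. Any $u\in\mathcal P_\nu(y)$ is at least as close to $y$ as $y_j$ is, so $\|u-y_j\|_\nu\le40\sqrt\kappa$. By (5), $\|u-y_j\|_\mu\le42\sqrt\kappa$.

The KL divergence of the data in problem $j$ from data with mean-zero rewards is at most $Na^2=\frac14\log J$. By Fano's inequality, any guess of a uniformly chosen $j$ is wrong with probability at least $1-\frac14-\frac{\log2}{\log J}\ge\frac12$. The functions $y_j$ are at mutual distance $\sqrt2a$. Hence every estimator has, in some problem and with probability at least $1/2$, error at least
$$a/\sqrt2\ge\sqrt{d\log N/(40N)}.\qquad\square$$

### A.5 Proofs of Corollary 2.1 and Theorem 3

**Proof of Corollary 2.1.** Comparing an RP sample $\phi$ with an empirical minimiser gives $\Delta_{\omega,\hat\mu}(\phi)\le R_0/N$. Apply Lemma 4 with $s=R_0/N$. The second claim follows from (10) and convexity. $\square$

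**Proof of Theorem 3.**

*Claim i).* Let $\omega$ be a solution, with $f=\hat Q_\omega=\hat B_\phi$. If $\phi$ is an RP sample, then $\Delta_{\omega,\hat\mu}(\phi)\le R_0/N$. Otherwise we use that the Gaussian loss is convex and $3M/\sigma^2$-Lipschitz in the prediction. Jensen's inequality and Lemma 2 give
$$\Delta_{\omega,\hat\mu}(\phi)\le\int\Delta_{\omega,\hat\mu}\,d\Pi_{\omega,N}+\frac{3M\varepsilon}{\sigma^2}\le t_N+\frac\Lambda N+\frac{3M\varepsilon}{\sigma^2}.$$
By Lemma 4 with $s=\kappa-\kappa_N$, with probability at least $1-\delta$, every solution has $\phi\in\Phi_\omega(\kappa)$.

Let $\nu_0$ be a witness and $y=\mathcal B_{\nu_0}f$. Lemma 5 gives $g$ with $\|g\|_{\nu_0}\le\sigma\sqrt\kappa$ and
$$Q:=f-g\in\overline{\mathcal P}_{\nu_0}(y+g).$$
Put $G(x,x')=g(x)+\gamma g(x')$. Then $|G|\le4M$, and stationarity gives $\|G\|_{\nu_0}\le2\sigma\sqrt\kappa$. Lemma 6 yields $\nu\in\mathcal E_{5M}(C\kappa)$ with the same law of $(x,x')$ as $\nu_0$, and
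$$\mathbb E_\nu[r+\gamma Q(x')\mid x,x']=\mathbb E_{\nu_0}[r+\gamma f(x')\mid x,x']+g(x).$$
Thus $\mathcal B_\nu Q=y+g$. So $Q$ is a relaxed TD fixed point of $\nu$, and $\|f-Q\|_\nu\le\sigma\sqrt\kappa$.

*Claim ii).* The upper bound follows from $|f-Q^\star|_*\le|Q-Q^\star|_*+|g|_*$ and (9). For the lower bound, choose $\nu\in\mathcal E_{5M}(1/(117N))$ with a relaxed TD fixed point $Q$ satisfying $|Q-Q^\star|_*>t$. No estimate is within $t/2$ of both $Q$ and $Q^\star$. By Lemma 1 the two data laws are within total variation $1/3$, so the two success probabilities cannot both exceed $2/3$. $\square$
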